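# Optimal Memory for Detecting Weak Signatures in Sequential Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much working memory a recurrent classifier needs to decide whether a weak signature occurs somewhere in a noisy stream. Dennis et al. proposed running short overlapping instances and stopping them early, and showed empirically that this is much cheaper than a standard LSTM. We ask whether any other model can be much smaller. We consider white Gaussian noise and signatures whose energy is polylogarithmic in the length of the stream, a range that contains the detection threshold. Our lower bounds are unconditional and hold for all one-pass algorithms.

First, for a wideband signature with an arbitrary envelope, the optimal memory is the expected number of live instances in the best early-stopped multi-instance detector. This holds up to polylogarithmic factors in memory and a factor $1\pm\varepsilon$ in energy. The formula is explicit, and it shows that reversing a signature in time can raise its memory requirement from polylogarithmic to polynomial.

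Second, for an arbitrary distribution of signatures, we compare every bounded-memory classifier with one explicit linear recurrence, computed from the second moments of weakly labeled clips. In accumulating energy $F$, nonlinearity saves at most a factor of about $e^{F/2}$ in memory. The exponent is optimal, and early stopping attains it.

## 1 Introduction

**Spotting signatures on small devices**: A keyword or gesture detector reads a sensor stream one sample at a time and must report a short signature whose position is unknown. On a microcontroller, the state carried between samples is a scarce resource. If the position were known, one running correlation would suffice. When it is unknown, many candidate positions are in progress at once.

**Multiple instances and early stopping**: Dennis, Pabbaraju, Simhadri and Jain [1] addressed this with EMI-RNN. It selects a short informative window, evaluates overlapping copies of that window (*instances*), and abandons a copy once its label is clear. They report computational savings of up to 72x over an LSTM, and attribute part of the size of the LSTM to its need to cope with the unknown position.

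**What is missing**: Their theorem concerns the convergence of training. It does not say how small a detector can be, or whether this design is the right one. A general recurrent model could hash candidates together, store them in superposition, or track nonlinear statistics. Ruling out such improvements requires a lower bound against all update rules that is sensitive to the shape of the signature.

**Our results**: Suppose a signature $s_1,\dots,s_\omega$ is hidden in $T$ samples of unit-variance noise, and let $E_{a,t}=\sum_{a<i\le t}\|s_i\|^2$. For a weak signature with no large spectral peak, Theorem 3.1 shows that the optimal number of bits is essentially

$$\min_{a:\;E_{a,\omega}\ge 2\ln T}\ \Big(1+\sum_{t=a+1}^{\omega}e^{-E_{a,t}/2}\Big).\tag{1.1}$$

Both ingredients of EMI-RNN appear in this formula. The minimum over $a$ selects the window. The term $e^{-E_{a,t}/2}$ is roughly the probability that an instance fed with noise is still alive at step $t$. Thus memory can be saved only to the extent that some sufficiently energetic window is discernible early.

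Theorem 3.2 treats any distribution of waveforms, including vocabularies, time warps and narrowband signals. We construct a linear recurrence by recursive principal component analysis (PCA). If any $S$-bit classifier is accurate enough to require energy more than $F$, then this recurrence collects energy $F$ with about $Se^{F/2}$ coordinates. For polynomially many weak waveforms, it follows that the recurrence matches the memory of every classifier up to polylogarithmic factors, at the price of a logarithmic factor in energy.

**Consequences**: A signature with a flat envelope needs almost as many bits as it has samples. A signature that decays like $1/\sqrt t$ needs polylogarithmically many. The same signature played backwards needs polynomially many, although the two problems are equivalent when memory is unlimited.

### 1.1 Related Work

**Early stopping and scanning**: Stopping unpromising tests goes back to Wald [2], and it underlies detection cascades [3] and EMI-RNN [1]. Our Algorithm 1 is a detector of this familiar kind. The contribution is its optimality. With unlimited memory, detection thresholds at an unknown location are well understood [4, 5].

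**Memory lower bounds for inference**: Finite-memory testing was studied by Hellman and Cover [6]. The closest modern bounds are those of Braverman et al. [7] for sparse Gaussian means, Dagan and Shamir [8] for nearly uncorrelated alternatives, and Garg et al. [9] for planted submatrices. In those problems the samples are exchangeable in time. Moreover, a bound derived from interactive communication is unchanged by time reversal, so it cannot yield (1.1). Space bounds for online cross-correlation [10] concern computing correlations on worst-case inputs.

**One-step compression**: Barnes, Han and Özgür [11] bound the Fisher information in a short message. The recent paper [12] determines the storage needed for Gaussian sign detection when the relevant direction is revealed after compression and the Gram matrix is bounded. Our Lemma A.2 is also a one-step bound, and it rests on the entropy form of the Brascamp–Lieb inequality [13]. Our main task is to pass from one step to a stream, in which the classifier may forget and start again at any time.

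**Linear sketches**: Li, Nguyen and Woodruff [14] showed that turnstile streaming algorithms can be replaced by linear sketches, using correctness on all update sequences. Our classifiers see each coordinate once and need only succeed on average. The hierarchical PCA that we use is a known numerical construction (see, e.g., [15]). To our knowledge, neither of our two optimality results was known.

## 2 Problem Formulation and Notation

A *clip* is $Y=[y_1,\dots,y_T]$ with $y_t=x_t+g_t\in\mathbb R^d$, where the $g_t\sim N(0,I_d)$ are independent. We view the *waveform* $x=[x_1,\dots,x_T]$ as a vector in $\mathbb R^{Td}$ and call $\|x\|^2$ its *energy*. A negative clip has $x=0$. In a positive clip, $x$ is drawn independently of the noise from a known distribution $\pi$ with finite support. All waveforms have energy at most $E$, where $E\ge2$.

**Definition 2.1.** *An $S$-bit classifier ($S\ge1$) starts from a fixed state $M_0$ and computes $M_t=f_t(M_{t-1},y_t,R)\in\{0,1\}^S$. Its label is a function of $(M_T,R)$. The maps $f_t$ are arbitrary measurable functions, and $R$ is randomness independent of the clip.*

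Only working memory is charged. Weights, computation, randomness and a clock are free. The definition therefore covers every finite-precision recurrent network, with any input buffer counted in its state.

We write $\alpha$ and $\beta$ for the probabilities of a positive label on a negative and on a positive clip. A classifier is *accurate* if $\alpha\le0.1$ and $\beta\ge0.9$.

Throughout, $\Phi$ is the standard normal distribution function, and $\mathrm{TV}$ is the total variation distance between the laws of its arguments. $P_H$ is the orthogonal projection onto $H$. The subspace $\mathcal X_t\subset\mathbb R^{Td}$ consists of the vectors supported at time $t$, and we regard $x_t$ and $y_t$ as its elements when convenient.

## 3 Method

We describe two detectors and compare each with all $S$-bit classifiers. Section 3.3 explains the idea that the two lower bounds share.

### 3.1 Early-Stopped Instances

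Let $s=[s_1,\dots,s_\omega]$ have energy $E$, extend it by zeros, and let $T\ge3\omega$. Write $s^\theta$ for the shifted signature, $s^\theta_t=s_{t-\theta}$. Here $\pi$ is uniform on $\{s^\theta:0\le\theta\le T-\omega\}$. Let $S^*(s)$ be the least $S$ for which an accurate classifier exists, and $\infty$ if there is none. Define

$$k=\#\{j\in\mathbb Z:\|s^j-s\|\le1\},\qquad B=\max_{0\le a<\omega}\ \sup_{\varphi\in\mathbb R}\Big\|\sum_{t>a}s_te^{\mathrm it\varphi}\Big\|^2,\qquad \kappa=B/k.$$

The number $k$ counts the shifts that are interchangeable with the true one, like the number of positive instances per bag in [1]. The number $B$ is the peak spectral power. We always have $\kappa\ge1$ (Section A.1). For $\gamma>0$, put

$$\Lambda_\gamma=\min\Big\{1+\frac1k\sum_{t=a+1}^{\omega}e^{-\gamma E_{a,t}/2}\ :\ 0\le a<\omega,\ \ \gamma E_{a,\omega}\ge2\ln\frac Tk\Big\},\tag{3.1.1}$$

where $\min\emptyset=\infty$. Algorithm 1 runs matched filters for the window $(a,\omega]$ and discards those that fall behind.

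> **Algorithm 1** Multi-instance matched filter with early stopping
>
> **Require:** signature $s$, window start $a$, slack $\varepsilon$, capacity $Q$
>
> Set $h_i=\sqrt{1-\varepsilon/2}\,s_i$, $c=20/\varepsilon$ and $p=\min(1,10/k)$. For $t=1,\dots,T$:
>
> 1. If $0\le t-a-1\le T-\omega$ and fewer than $Q$ instances are alive, then with probability $p$ start instance $\tau=t-a-1$ with score $0$.
> 2. For each live instance $\tau$, add $\langle h_{t-\tau},y_t\rangle-\|h_{t-\tau}\|^2$ to its score. Round the score down to a multiple of $1/\omega$ and cap it at $\lceil21E\rceil$.
> 3. Stop every instance whose score is below $-c$.
> 4. If a live instance has $t-\tau=\omega$, return *positive*.
>
> If the clip ends, return *negative*.

#### 3.1.1 Analysis

**Theorem 3.1.** *For every $\varepsilon\in(0,1/2]$ there is a constant $C$, depending only on $\varepsilon$, such that every signature with $T/k\ge(\kappa E)^C$ satisfies*

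$$\frac{\Lambda_{1+\varepsilon}}{\kappa E^{C}}\ \le\ S^*(s)\ \le\ C\,(\Lambda_{1-\varepsilon}+\kappa E)\log T.$$

*The upper bound is attained by Algorithm 1.*

The proof is in Section A of the supplement.

**Remark 1**: When $\kappa E$ is polylogarithmic in $T$, the bounds agree up to polylogarithmic factors and an arbitrarily small relative change in energy. The condition on $\kappa$ does not restrict the envelope. For any amplitudes $A_t$ and independent random signs $\xi_t$, the signature $s_t=A_t\xi_t$ has $\kappa\le B=O(E\log\omega)$ with high probability (Section C).

**Remark 2**: The theorem also bounds the memory needed for a given lag. An alarm that must fire within $\omega'$ steps of the onset is, with one extra bit, a classifier for $[s_1,\dots,s_{\omega'}]$. The lower bound then applies to this truncated signature. When it has $k=1$, Algorithm 1 meets the deadline.

### 3.2 A Linear Recurrence for Arbitrary Classes

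Now let $\pi$ be arbitrary, with $K$ waveforms in its support. Pad the clip with noise so that $T=2^{\ell-1}$. Let $\Sigma=\mathbb E_\pi[xx^\top]$. This matrix is the second moment of a positive clip minus the identity, so it is determined by clip-level labels alone.

We attach subspaces to the $\ell$ levels of dyadic intervals $J\subseteq[1,T]$. If $J=\{t\}$, let $U_J=\mathcal X_t$. If $J$ has halves $J'$ and $J''$, let $U_J=V_{J'}\oplus V_{J''}$. In both cases, $V_J\subseteq U_J$ is spanned by the top $\min(D,\dim U_J)$ eigenvectors of the compression of $\Sigma$ to $U_J$.

Let $H_t$ be the direct sum of the $V_J$ over the maximal dyadic intervals in $[1,t]$, with $H_0=\{0\}$. Then $\dim H_t\le D\ell$ and $H_t\subseteq H_{t-1}\oplus\mathcal X_t$. Hence $z_t=P_{H_t}Y$ satisfies the linear recurrence

$$z_t=P_{H_t}(z_{t-1}+y_t).$$

The largest energy of $x$ that this recurrence sees at one time is

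$$G_D(x)=\max_{1\le t\le T}\big(\|P_{H_{t-1}}x\|^2+\|x_t\|^2\big).\tag{3.2.1}$$

> **Algorithm 2** PCA recurrence with a threshold readout
>
> **Require:** class $\pi$, rank $D$, energy level $F$, error $\delta$
>
> 1. Set $q=\sqrt{2\ln(2K/\delta)}$.
> 2. For each $x$ in the support with $G_D(x)>F$, let $t_x$ attain (3.2.1), and set $v_x=P_{H_{t_x-1}}x+x_{t_x}$.
> 3. Run the recurrence. At time $t$, return *positive* if some $x$ with $t_x=t$ has $\langle v_x,z_{t-1}+y_t\rangle\ge(q+\frac12)\|v_x\|$.
> 4. If the clip ends, return *negative*.

#### 3.2.1 Analysis

**Theorem 3.2.** *Let $\pi$ be any class, let $\varepsilon,\delta\in(0,1)$, and let $F>0$.*

*(a) Suppose an $S$-bit classifier has rates $\alpha$ and $\beta$. If*

$$D\ \ge\ S\,e^{(1+\varepsilon)F/2}\,(2E\ell/\delta)^{3+1/\varepsilon},$$

*then*

$$\Pr_{x\sim\pi}[G_D(x)>F]\ \ge\ \beta-\Phi\big(\Phi^{-1}(\alpha)+\sqrt F\big)-\delta.$$

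*(b) Let $D\ge1$ and $\sqrt F\ge1+2\sqrt{2\ln(2K/\delta)}$. Then Algorithm 2 can be run with $O(D\ell\log(DET/\delta))$ bits so that $\alpha\le\delta$ and $\beta\ge\Pr_{x\sim\pi}[G_D(x)>F]-\delta$.*

**Corollary 3.3.** *Let $K,S\le T^{O(1)}$ and $E\le\mathrm{polylog}\,T$. Suppose some $S$-bit classifier has $\alpha\le0.01$ and $\beta\ge0.99$.*

*(i) Algorithm 2 is accurate with $S\,\mathrm{polylog}\,T$ bits once the energies are multiplied by $O(\log T)$.*

*(ii) Suppose also that $\alpha\le T^{-b}$ for a constant $b>0$. For every fixed $\gamma\in(0,b]$ and large $T$, Algorithm 2 is accurate with $ST^\gamma$ bits once the energies are multiplied by a constant.*

The proofs are in Section B.

**Remark 3**: Part (a) does not involve $K$ and assumes nothing about correlations among the waveforms. It turns a PCA computation into a memory lower bound against all classifiers.

### 3.3 Why Nothing Else Helps

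Consider the state at one time. An $S$-bit state carries at most about $S$ bits, in total, about a family of nearly orthogonal projections of the noise. To respond to a partial signature of energy $u$, it must spend about $e^{-u/2}$ of those bits on the corresponding projection. If the candidates in progress cost more than $S$ in total, many of them leave almost no trace in the state.

A forgotten part of the signature can be deleted from the input without changing the final answer much. This lowers the energy of what remains, and so *raises* its cost at later times. Repeated deletion gives bounds that depend exponentially only on the retained energy, and polynomially on the total energy. For Theorem 3.1 we delete prefixes until an affordable window remains. For Theorem 3.2 we delete the components that PCA discards.

## 4 Results for Specific Signatures

Let $d=1$, $T=4\omega$ and $s_t=A_t\xi_t$ with random signs. Table 1 lists consequences of Theorem 3.1, each valid with probability $1-o(1)$ over the signs. The classifier knows the signs. The calculations for this section are in Section C.

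| Envelope | $A_t^2$ | Optimal memory $S^*(s)$ |
|---|---|---|
| Flat | $4\ln T/\omega$ | $T^{1+o(1)}$ |
| Burst, then flat ($0<b<1$) | $2b\ln T$ at $t=1$, then $4\ln T/\omega$ | $T^{1-b+o(1)}$ |
| Decay ($\rho>1$) | $2\rho/t$ | $O(\log^4T)$ |
| Swell ($\rho>1$) | $2\rho/(\omega+1-t)$ | $T^{1/\rho+o(1)}$ |

Table 1: Memory needed at an unknown position. At a known position, $O(\log T)$ bits suffice in every row. The last two rows are time reversals of each other.

The next proposition shows that the coefficient $1/2$ in the exponent of Theorem 3.2(a) cannot be lowered, even by using a different linear recurrence.

**Proposition 4.1.** *Fix $\gamma>0$ and let $T=4m$ be large. Let $s$ consist of two scalar samples of value $\sqrt{E_0}$, placed $m$ steps apart, where $E_0=2(1+\gamma)\ln T$. Put $F=E_0+1$.*

*There is an $O(\log T)$-bit classifier with $\beta\ge0.99$ and $\Phi(\Phi^{-1}(\alpha)+\sqrt F)=o(1)$. On the other hand, take any subspaces $H_t\subseteq H_{t-1}\oplus\mathcal X_t$, with $H_0=\{0\}$, for which the maximum in (3.2.1) exceeds $F$ at half of the positions. Then $\max_t\dim H_t\ge e^{F/(2+2\gamma)-o(F)}$.*

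Some restriction on the energy is also necessary in Theorem 3.1. For a flat signature with $E=20\sqrt T$, thresholding $\sum_ty_t^2$ is accurate by Chebyshev's inequality and uses $O(\log T)$ bits, while (1.1) is of order $\sqrt T$.

## 5 Conclusion

For weak wideband signatures in Gaussian noise, selecting a window and stopping its instances early is a memory-optimal design. For arbitrary classes of weak signatures, the advantage of any classifier over a PCA recurrence is essentially at most the factor $e^{F/2}$ that early stopping can provide.

These results concern inference and give no guarantee for the training of EMI-RNN. It remains open to find an exact law for all classes, without the energy loss in Corollary 3.3, and to treat strong signatures and non-Gaussian noise.

---

**Supplementary Material**

# A Proof of Theorem 3.1

## A.1 Preliminaries

Let $s_{>a}$ be the signature with its first $a$ samples set to zero. By Parseval's identity and Cauchy–Schwarz at each frequency, every square-summable sequence $x$ satisfies

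$$\sum_{\tau\in\mathbb Z}\langle (s_{>a})^\tau,x\rangle^2\le B\|x\|^2.\tag{A.1.1}$$

Taking $a=0$ and $x=s$ gives $BE\ge k(E-\frac12)^2\ge kE$, so $\kappa\ge1$.

**Theorem A.1** (Proposition 3.3 of [13], arXiv version). *Let $e_i\in\mathbb R^n$ be unit vectors and $c_i\ge0$, with $\sum_ic_ie_ie_i^\top=I$. If $Z$ has finite differential entropy $\mathsf h(Z)$ and finite second moment, then $\mathsf h(Z)\le\sum_ic_i\,\mathsf h(\langle e_i,Z\rangle)$.*

Since $\sum_ic_i=n$ and $\sum_ic_i\langle e_i,Z\rangle^2=\|Z\|^2$, this is equivalent to

$$\sum_ic_i\,\mathrm{KL}\big(\langle e_i,Z\rangle\,\|\,N(0,1)\big)\le\mathrm{KL}\big(Z\,\|\,N(0,I)\big).\tag{A.1.2}$$

Inequality (A.1.2) also holds when $\sum_ic_ie_ie_i^\top\preceq I$. To see this, complete the decomposition of $I$ with eigenvectors of the difference, and drop the added nonnegative terms.

For a parameter $\eta\in(0,1)$, define the decreasing function

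$$\psi(u)=\exp\big(-u/2-\sqrt{2u\ln(1/\eta)}\big),\qquad u\ge0.$$

By the AM–GM inequality, for every $\varepsilon>0$,

$$\psi(u)\ge\eta^{1/\varepsilon}e^{-(1+\varepsilon)u/2}.\tag{A.1.3}$$

**Lemma A.2.** *Let $g\sim N(0,I_n)$, let $f$ be a measurable function on $\mathbb R^n$ with at most $2^S$ values, and let $H$ be a subspace. Take finitely many vectors $h_i\in H$ and $w_i\in H^\perp$, and weights $p_i\ge0$, with $\sum_ip_iw_iw_i^\top\preceq\lambda I$. Put*

$$\delta_i=\mathrm{TV}\big(f(g+h_i+w_i),\,f(g+h_i)\big).$$

*Then*

$$\sum_ip_i\,(\delta_i-\eta)_+^2\;\psi\big(\|h_i\|^2+\|w_i\|^2\big)\le\lambda S.$$

*Proof.* We may assume that $\lambda>0$ and all $w_i\ne0$. Let $M=f(g)$, $u=P_Hg$ and $z_i=\langle w_i,g\rangle/\|w_i\|$. Let $\mathcal I_i=I(M;z_i\mid u)$ be the conditional mutual information in nats.

Apply (A.1.2) in $H^\perp$ to the law of $P_{H^\perp}g$ given $(u,M)$, with $c_i=p_i\|w_i\|^2/\lambda$. This law is a Gaussian conditioned on an event of positive probability, so the hypotheses hold. Averaging over $(u,M)$ gives

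$$\sum_ip_i\|w_i\|^2\,\mathcal I_i\le\lambda\,I(M;P_{H^\perp}g\mid u)\le\lambda S.$$

It remains to prove, for each $i$ (we drop the index), that

$$(\delta-\eta)_+^2\,\psi(\|h\|^2+\|w\|^2)\le\|w\|^2\,\mathcal I.\tag{A.1.4}$$

For a vector $v$, let $L_v=e^{\langle v,g\rangle-\|v\|^2/2}$ and $\mathcal G_v=\{L_v\le1/\psi(\|v\|^2)\}$. Under the measure with density $L_v$, the variable $\ln L_v$ is $N(\|v\|^2/2,\|v\|^2)$. The Gaussian tail bound and $\mathbb EL_v=1$ give

$$\mathbb E[L_v\mathbf 1_{\mathcal G_v^c}]\le\eta,\qquad\mathbb E[L_v^2\mathbf 1_{\mathcal G_v}]\le1/\psi(\|v\|^2).\tag{A.1.5}$$

Choose a set $A$ with $\delta=\Pr[f(g+h+w)\in A]-\Pr[f(g+h)\in A]$, and let

$$\Delta=\Pr[M\in A\mid u,z]-\Pr[M\in A\mid u].$$

Then $|\Delta|\le1$ and $\mathbb E[\Delta\mid u]=0$. Pinsker's inequality gives $\mathbb E\Delta^2\le\mathcal I/2$. The variables $L_h$ and $L_w$ are functions of the independent variables $u$ and $z$, and $L_hL_w=L_{h+w}$. Hence $\delta=\mathbb E[L_hL_w\Delta]$.

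If $\|w\|\ge1$, split this expectation on $\mathcal G_{h+w}$. By (A.1.5) and Cauchy–Schwarz,

$$\delta\le\eta+\sqrt{\frac{\mathcal I}{2\psi(\|h\|^2+\|w\|^2)}},$$

which implies (A.1.4).

If $\|w\|<1$, split on $\mathcal G_h$ instead, and use $\mathbb E[\Delta\mid u]=0$:

$$\delta\le\eta+\mathbb E\big[L_h\mathbf 1_{\mathcal G_h}(L_w-1)\Delta\big]\le\eta+\sqrt{\frac{(e^{\|w\|^2}-1)\,\mathcal I}{2\psi(\|h\|^2)}}.$$

Since $e^{\|w\|^2}-1\le2\|w\|^2$ and $\psi$ is decreasing, (A.1.4) follows. $\square$

## A.2 Main Proof

*Proof of Theorem 3.1.* We combine Lemmas A.3 and A.4 below. Note that $\kappa E\ge2$, so constants can be absorbed into powers of $\kappa E$.

For the lower bound, take an accurate $S$-bit classifier and the index $a$ from Lemma A.3. Apply (A.1.3), with $\varepsilon/2$ in place of $\varepsilon$, to the second inequality of that lemma. For $C$ large enough,

$$(1+\varepsilon/2)\,\frac{E_{a,\omega}}2\ \ge\ \ln\frac Tk-\ln\big(10\kappa(10E)^{2/\varepsilon}\big)\ \ge\ (1-\varepsilon/4)\ln\frac Tk.$$

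Since $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$, the index $a$ is admissible for $\Lambda_{1+\varepsilon}$. Inequality (A.1.3) also gives

$$\psi(E_{a,t}+1)\ge e^{-1}(10E)^{-2/\varepsilon}e^{-(1+\varepsilon)E_{a,t}/2}.$$

The first inequality of Lemma A.3 now yields

$$\Lambda_{1+\varepsilon}\le1+6\kappa S(10E)^{2+2/\varepsilon}\le\kappa E^CS.$$

For the upper bound, assume $\Lambda_{1-\varepsilon}<\infty$ and use Lemma A.4. Since $T/k\ge2^C$, we have $\alpha\le0.1$ for large $C$. The state consists of one output bit and at most $Q$ pairs of an index and a score. As $E\le T$, each pair takes $O_\varepsilon(\log T)$ bits. $\square$

**Lemma A.3.** *Let $\eta=1/(10E)$. If an accurate $S$-bit classifier exists, then some $0\le a<\omega$ satisfies*

$$\sum_{t=a+1}^\omega\psi(E_{a,t}+1)\le\frac{2BS}{\eta^2},\qquad\psi(E_{a,\omega})\le\frac{10B}T.$$

*Proof.* Fix a value of $R$ for which $\beta-\alpha\ge0.8$. Each state $M_n$ is then a deterministic function of the clip. Let $\mathrm{acc}(x)$ be the probability of a positive label on $x+g$, and let $N=T-\omega+1\ge T/2$.

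For $0\le a\le t\le\omega$, let $w_{a,t}^\theta$ equal $s_i$ at time $\theta+i$ for $a<i\le t$, and zero elsewhere. Define

$$\mathcal A(a)=\frac1N\sum_{\theta=0}^{T-\omega}\mathrm{acc}(w^\theta_{a,\omega})-\mathrm{acc}(0),$$

$$\delta(a,t)=\frac1N\sum_{\theta=0}^{T-\omega}\mathrm{TV}\big(M_{\theta+t}(g+w_{a,t}^\theta),\,M_{\theta+t}(g)\big).$$

Then $\mathcal A(0)\ge0.8$, $\mathcal A(\omega)=0$ and $\delta(a,a)=0$.

*Deleting a forgotten prefix.* The waveforms $w_{a,\omega}^\theta$ and $w_{t,\omega}^\theta$ agree after time $\theta+t$. Up to that time they equal $w_{a,t}^\theta$ and $0$. The label depends on the past only through the state, and the later noise is independent of the state. Hence

$$\mathcal A(t)\ge\mathcal A(a)-\delta(a,t).\tag{A.2.1}$$

*The cost of remembered prefixes.* Fix $a$ and a time $n$. Consider the vectors $w_{a,t}^\theta$ with $\theta+t=n$, $a<t\le\omega$ and $0\le\theta\le T-\omega$. They are the restrictions to $[1,n]$ of distinct shifts of $s_{>a}$. By (A.1.1), their outer products sum to at most $BI$.

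Apply Lemma A.2 to them with $f=M_n$, $H=\{0\}$ and unit weights. Sum over $1\le n\le T$, so that each pair $(t,\theta)$ occurs once. Dividing by $N$ and using Jensen's inequality in $\theta$ gives

$$\sum_{t=a+1}^\omega(\delta(a,t)-\eta)_+^2\,\psi(E_{a,t})\le2BS.\tag{A.2.2}$$

Applying the lemma instead to the one-bit label and the $N$ vectors $w_{a,\omega}^\theta$ gives

$$N(\mathcal A(a)-\eta)_+^2\,\psi(E_{a,\omega})\le B.\tag{A.2.3}$$

*Choosing the window.* Set $a_0=0$, and let $a_{j+1}$ be the **largest** $t\in[a_j,\omega]$ with $\delta(a_j,t)\le2\eta$. Let $r$ be the first index with $E_{a_r,a_{r+1}}\le1$. Each earlier step passes over energy greater than $1$, so $r$ exists and $r\le E$. Put $a=a_{r+1}$. By (A.2.1),

$$\mathcal A(a)\ge0.8-2\eta(E+1)\ge0.5.$$

In particular $a<\omega$. Also $(\mathcal A(a)-\eta)^2\ge1/5$, so (A.2.3) gives the second claim.

For every $t>a$, maximality gives $\delta(a_r,t)>2\eta$, and the choice of $r$ gives $E_{a_r,t}\le E_{a,t}+1$. Inequality (A.2.2), applied at $a_r$, gives the first claim. $\square$

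**Lemma A.4.** *In the setting of Theorem 3.1, let $a$ attain $\Lambda_{1-\varepsilon}$ and let $Q=\lceil1000(\kappa E+e^{c+1}\Lambda_{1-\varepsilon})\rceil$. Then Algorithm 1 has $\alpha\le10e^c(k/T)^{\varepsilon/2}$ and $\beta\ge0.9$.*

*Proof.* Let $u_i=(1-\varepsilon/2)E_{a,i}$, and define the exact scores

$$Z_{\tau,i}=\sum_{a<j\le i}\langle h_j,y_{\tau+j}\rangle-u_i.$$

The stored score never exceeds $Z_{\tau,i}$. It is at least $Z_{\tau,i}-1$ as long as the cap has not acted. On a clip with waveform $x$, put $m_{\tau,i}=\sum_{a<j\le i}\langle h_j,x_{\tau+j}\rangle$. Markov's inequality for $e^{Z_{\tau,i}}$ gives

$$\Pr[Z_{\tau,i}\ge-c]\le e^{c+m_{\tau,i}-u_i/2}.\tag{A.2.4}$$

*False positives.* Here $m_{\tau,i}=0$. Admissibility of $a$ and $(1-\varepsilon/2)/(1-\varepsilon)\ge1+\varepsilon/2$ give $e^{-u_\omega/2}\le(k/T)^{1+\varepsilon/2}$. Thus $\alpha\le pTe^c(k/T)^{1+\varepsilon/2}$, which proves the first claim.

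Now let $x=s^\theta$, and draw the coins for all instances in advance. We bound four ways to miss.

*No suitable instance is selected.* The set $\{j:\|s^j-s\|\le1\}$ is symmetric and contained in $(-\omega,\omega)$. Since $T\ge3\omega$, at least $k/2$ indices $\tau\in[0,T-\omega]$ satisfy $\|s^\tau-s^\theta\|\le1$. The probability that none is selected is at most $e^{-5}$. Otherwise, condition on the smallest selected one and call it $\tau$. Each earlier instance is still selected with probability at most $p$, independently of the noise.

*The table is full.* Let $n=\tau+a$. By (A.1.1), applied to the restriction of $x$ to $[1,n]$, the instances $\tau'$ that could be alive at time $n$ satisfy $\sum_{\tau'}m_{\tau',n-\tau'}^2\le BE$. So at most $BE$ of them have $m_{\tau',n-\tau'}>1$. By (A.2.4), the expected number of live instances is at most

$$p\Big(BE+e^{c+1}\sum_{i=a+1}^\omega e^{-u_i/2}\Big)\le10(\kappa E+e^{c+1}\Lambda_{1-\varepsilon}).$$

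Hence instance $\tau$ is refused with probability at most $0.01$.

*The score falls too low.* We have $\|s^\tau-s^\theta\|\le1$ and $(1-\varepsilon/2)^{-1/2}\ge1+\varepsilon/4$. Therefore

$$\mathbb EZ_{\tau,i}\ge\varepsilon u_i/4-\sqrt{u_i}\ge\varepsilon u_i/8-2/\varepsilon.$$

The centered scores have the law of a standard Brownian motion $W$ sampled at the times $u_i$. By the line-crossing formula,

$$\Pr[\exists u\ge0:\ W(u)\le-\varepsilon u/8-16/\varepsilon]=e^{-4}.$$

Outside this event, $Z_{\tau,i}-1>-18/\varepsilon-1>-c$ for all $i$.

*The cap acts.* We have $\mathbb EZ_{\tau,i}\le E$ and $u_\omega\le E$. By Kolmogorov's inequality, some $Z_{\tau,i}$ exceeds $21E$ with probability at most $1/400$.

The four probabilities sum to less than $0.1$. $\square$

# B Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2(a).* We first bound the second moments of what the recurrence discards. We then delete the discarded parts from the input in a small number of steps.

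*Discarded components.* Let $W_J$ be the orthogonal complement of $V_J$ in $U_J$, and let $\lambda_J=\|P_{W_J}\Sigma P_{W_J}\|$. Either $W_J=\{0\}$, or $\lambda_J$ is the $(D+1)$-th eigenvalue of the compression of $\Sigma$ to $U_J$. That compression has trace at most $\mathbb E_\pi\sum_{t\in J}\|x_t\|^2$. Summing over the $\ell$ levels gives $\sum_J\lambda_J\le\ell E/D$.

For a time interval $I=(a,b]$, let $\mathcal N_I$ be the sum of the $W_J$ over all dyadic $J$ whose right endpoint lies in $I$. The construction gives $H_{t-1}\oplus\mathcal X_t=H_t\oplus\mathcal N_{\{t\}}$. By induction,

$$H_a\oplus\mathcal X_{a+1}\oplus\dots\oplus\mathcal X_b=H_b\oplus\mathcal N_I,\tag{B.1}$$

where the sums are orthogonal and the $W_J$ are mutually orthogonal.

Put $h_t=P_{H_t}x$ and $w_I=P_{\mathcal N_I}x$. By the triangle inequality,

$$\|\mathbb E_\pi w_Iw_I^\top\|=\|\Sigma^{1/2}P_{\mathcal N_I}\Sigma^{1/2}\|\le\sum_{J\text{ ending in }I}\lambda_J.$$

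Each time lies in $\ell$ dyadic intervals, so

$$\sum_{I\text{ dyadic}}\|\mathbb E_\pi w_Iw_I^\top\|\le\ell^2E/D.\tag{B.2}$$

*Hybrid waveforms.* Fix $R$, and define $\mathrm{acc}$ as in Lemma A.3. Let

$$x^{(t)}=h_t+x_{t+1}+\dots+x_T,$$

so that $x^{(0)}=x$ and $x^{(T)}=h_T$. For $I=(a,b]$, the waveforms $x^{(a)}$ and $x^{(b)}$ agree after time $b$. By (B.1), up to time $b$ they equal $h_b+w_I$ and $h_b$. Therefore

$$|\mathrm{acc}(x^{(a)})-\mathrm{acc}(x^{(b)})|\le\delta_I(x):=\mathrm{TV}\big(M_b(g+h_b+w_I),\,M_b(g+h_b)\big).$$

Let $\eta=\delta/(2E\ell)$. For each dyadic $I=(a,b]$, apply Lemma A.2 with $f=M_b$, $H=H_b$ and weights $\pi(x)$. Summing and using (B.2),

$$\mathbb E_\pi\sum_{I=(a,b]\text{ dyadic}}(\delta_I(x)-\eta)_+^2\,\psi(\|h_b\|^2+\|w_I\|^2)\le S\ell^2E/D.\tag{B.3}$$

*A partition for each waveform.* Call $x$ *light* if $G_D(x)\le F$. For a light $x$, start from $[1,T]$ and keep halving any interval $I$ with $|I|>1$ and $\|w_I\|^2>1$. The vectors $w_I$ on one level are projections of $x$ onto orthogonal subspaces, so at most $E$ intervals are halved on each level. The resulting partition $\mathcal P(x)$ has at most $1+E(\ell-1)\le E\ell$ parts.

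Every part $I=(a,b]$ satisfies $\|h_b\|^2+\|w_I\|^2\le F+1$. Indeed, (B.1) gives

$$\|h_b\|^2+\|w_{\{b\}}\|^2=\|h_{b-1}\|^2+\|x_b\|^2\le F.$$

This settles the case $|I|=1$. In the other case, $\|h_b\|^2\le F$ and $\|w_I\|^2\le1$.

Telescoping over $\mathcal P(x)$ and applying Cauchy–Schwarz,

$$|\mathrm{acc}(x)-\mathrm{acc}(h_T)|\le\eta E\ell+\Big(E\ell\sum_{I\in\mathcal P(x)}(\delta_I(x)-\eta)_+^2\Big)^{1/2}.$$

By Jensen's inequality and (B.3),

$$\mathbb E_\pi\big[\mathbf 1_{x\text{ light}}\,|\mathrm{acc}(x)-\mathrm{acc}(h_T)|\big]\le\frac\delta2+\Big(\frac{SE^2\ell^3}{D\,\psi(F+1)}\Big)^{1/2}\le\delta.\tag{B.4}$$

For the last step, (A.1.3) and the assumption on $D$ give

$$D\psi(F+1)\ge e^{-1}S(2E\ell/\delta)^3\ge4SE^2\ell^3/\delta^2.$$

*Conclusion.* Inequality (B.4) holds for every $R$, so it also holds when $\mathrm{acc}$ is averaged over $R$. A light $x$ has $\|h_T\|^2\le F$. The Neyman–Pearson lemma then gives $\mathrm{acc}(h_T)\le\Phi(\Phi^{-1}(\alpha)+\sqrt F)$. Hence

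$$\beta\le\Pr_\pi[G_D(x)>F]+\Phi\big(\Phi^{-1}(\alpha)+\sqrt F\big)+\delta.\qquad\square$$

*Proof of Theorem 3.2(b).* Store $z_t$ in an orthonormal basis of $H_t$. Clip each coordinate to $[-\Gamma,\Gamma]$, where $\Gamma=\sqrt E+\sqrt{2\ln(4TD\ell/\delta)}$, and round it to the nearest multiple of $1/(T\sqrt{D\ell})$. With one output bit, this uses the stated memory.

With probability at least $1-\delta/2$, all exact coordinates lie in $[-\Gamma,\Gamma]$. On that event, neither projection nor clipping increases the Euclidean error, and rounding adds at most $1/(2T)$ per step. The error thus stays at most $1/2$.

The exact statistic for $x$ is $\langle v_x,Y\rangle/\|v_x\|$. On a negative clip it is $N(0,1)$, so some statistic reaches $q$ with probability at most $Ke^{-q^2/2}=\delta/2$. On a clip whose waveform $x$ has $G_D(x)>F$, it is $N(\|v_x\|,1)$ with $\|v_x\|>2q+1$. It then falls below $q+1$ with probability at most $\delta/2$. Both claims follow. $\square$

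*Proof of Corollary 3.3.* Apply Theorem 3.2(a) with $\varepsilon=1/2$ and $\delta=0.02$. Take $F=1/4$ for (i) and $F=\gamma\ln T$ for (ii). In both cases the $\Phi$ term is at most $0.04$, so $\Pr_\pi[G_D>F]\ge0.93$. The ranks are $D=S\,\mathrm{polylog}\,T$ and $D=ST^{3\gamma/4}\,\mathrm{polylog}\,T$ respectively.

Scaling all waveforms by $\sqrt\lambda$ preserves the subspaces $H_t$ and multiplies $G_D$ by $\lambda$. Theorem 3.2(b), with $\delta=0.03$ and level $\lambda F$, applies for some $\lambda=O(\log T/F)$. It gives an accurate classifier with the stated memory. $\square$

# C Details of the Examples

**Random signs.** Apply Hoeffding's inequality to the real and imaginary parts of $\sum_{t>a}A_t\xi_te^{\mathrm it\varphi}$. Take a union bound over all $a$ and a grid of $\omega^2$ frequencies. The derivative in $\varphi$ is at most $\omega^{3/2}\sqrt E$, which controls the frequencies between grid points. This gives $B=O(E\log\omega)$ with probability $1-o(1)$.

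In Table 1 we have $E=O(\log T)$, so $k,\kappa\le B=O(\log^2T)$. It remains to evaluate $\Lambda_\gamma$ for $\gamma$ near $1$, and then let $\varepsilon\to0$ in Theorem 3.1.

**Flat.** An admissible window has length $\Omega(\omega)$, and its first $\Omega(\omega/\log T)$ terms in (3.1.1) are $\Omega(1)$. The choice $a=0$ is admissible. So $\Lambda_\gamma=T^{1+o(1)}$.

**Burst, then flat.** For $a=0$, the burst multiplies the flat sum by $T^{-\gamma b}$. Every admissible $a\ge1$ gives $T^{1+o(1)}$. So $\Lambda_\gamma=T^{1-\gamma b+o(1)}$.

**Decay.** We have $E_{0,t}\ge2\rho\ln t$. If $\gamma\rho>1$, then $a=0$ is admissible for large $T$, and $\Lambda_\gamma\le1+\sum_tt^{-\gamma\rho}=O(1)$. For a fixed small $\varepsilon$, the upper bound is $O(\kappa E\log T)=O(\log^4T)$.

**Swell.** The suffix of length $n$ has energy $2\rho\ln n+O(1)$, so the shortest admissible suffix has $n=T^{1/(\gamma\rho)+o(1)}$. The first half of any suffix has energy $O(1)$, so its sum in (3.1.1) is $\Theta(n)$. So $\Lambda_\gamma=T^{1/(\gamma\rho)+o(1)}$.

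*Proof of Proposition 4.1.* The classifier stores the first time $n$ with $y_n\ge\sqrt{E_0}-3$, and returns *positive* if $n+m\le T$ and $y_{n+m}\ge\sqrt{E_0}-3$. A noise sample passes this threshold with probability $T^{-1-\gamma+o(1)}$. Thus $\alpha\le T^{-1-2\gamma+o(1)}$ and $\beta\ge1-2\Phi(-3)-o(1)$. Since $F=2(1+\gamma)\ln T+1$, we get $\Phi^{-1}(\alpha)+\sqrt F\to-\infty$.

Now suppose $\dim H_t\le D'$ for all $t$, and let $e_t$ be the unit vector at time $t$. The nesting of the subspaces implies that $\|P_{H_t}e_{\theta+1}\|$ is nonincreasing for $t\ge\theta+1$. It also implies that the maximum in (3.2.1) for $x=s^\theta$ is at most

$$E_0+E_0\|P_{H_{\theta+m}}e_{\theta+1}\|^2.$$

If this exceeds $F$, then $\|P_{H_n}e_{\theta+1}\|^2>1/E_0$, where $n$ is the multiple of $m$ in $[\theta+1,\theta+m]$. There are at most four such $n$, and each satisfies $\sum_\theta\|P_{H_n}e_{\theta+1}\|^2\le D'$. So at most $4D'E_0$ of the $3m$ positions qualify. If half of them do, then

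$$D'\ge\frac{3m}{8E_0}=e^{F/(2+2\gamma)-o(F)}.\qquad\square$$
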